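\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\EP}{\mathbb E_P}
\newcommand{\E}{\mathbf E}
\newcommand{\fC}{\mathfrak C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Generic Smoothness and Optimality Conditions for Integrated Learning and Optimization with Continuous Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated learning and optimization (ILO) is a stochastic bilevel program whose lower-level decision may jump as the prediction varies. We determine how smooth its objective generically is. We assume only that the context has a bounded density on $[0,1]^d$ and that the decision loss is a bounded Borel function of the context and of a finite-dimensional prediction. The predictor is the sum of a fixed part $q\in C^r$, $r\ge2$, and a trainable part. For almost every $q$ in the sense of prevalence, and simultaneously for all smooth trainable models with any number of parameters, the objective is of class $C^s$ for every $s<d/r$. For a Banach space of trainable parts with metric entropy exponent $a<d/r$, the same holds for $s<(d/r-a)/\max\{1,a\}$. The exponent is optimal for every $a\le1$, and differentiability is generic for all such problems with smooth models if and only if $d>r$. In that case we derive, for almost every $q$, first-order necessary conditions that need no constraint qualification or partial calmness. For costs that are affine in the prediction, with a matching linear loss, the multiplier is a finite measure obtained as the limit of value function penalties.
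\end{abstract}

\textbf{Keywords.} Integrated learning and optimization, stochastic bilevel program, generic differentiability, prevalence, partial calmness

\section{Introduction}

This paper concerns the integrated learning and optimization (ILO) problem
\begin{subequations}\label{eq:ILO}
\begin{eqnarray}
\min_{\theta\in\Theta,\,z(\cdot)} && \EP[L(z(X),X,Y)]+\Omega(\theta)\\
\text{s.t.} && z(x)\in\arg\min_{z\in\Z}\fC(z,x,f_\theta(x))\quad\text{for a.e. }x\in\X .
\end{eqnarray}
\end{subequations}
The context $X\in\X=[0,1]^d$ and the uncertain data $Y$ have joint law $P$. The predictor $f_\theta$ returns a vector $w\in\R^k$ that specifies a distribution $P_{x,w}$ for $Y$, and $\fC(z,x,w)=\mathbb E_{P_{x,w}}[c(z,Y)]$ is the predicted cost of the decision $z$. The function $L$ is the loss and $\Omega$ is a regularizer. Put $\ell(z,x)=\EP[L(z,x,Y)\mid X=x]$ and
\begin{equation}\label{eq:F}
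F(x,w):=\min\Big\{\ell(z,x): z\in\arg\min_{z'\in\Z}\fC(z',x,w)\Big\},\qquad J(f):=\EP[F(X,f(X))].
\end{equation}
Then \eqref{eq:ILO} amounts to minimizing $V(\theta):=J(f_\theta)+\Omega(\theta)$ over $\Theta$.

Tao and Xu \cite{TX} derive first-order necessary conditions for ILO as a basis for gradient methods. They assume a constraint qualification and an integrable Lipschitz modulus for the second-stage value. For a nonconvex lower level they also assume a stochastic version of the partial calmness condition of Ye and Zhu \cite{YZ}, and they leave its verification open. The difficulty is that $F$ typically jumps when the lower level is linear, integer or nonconvex. One hopes that the expectation removes the jumps. However, $d$ may be far smaller than both $k$ and the number of parameters, so that $f_\theta(X)$ has a singular law. Moreover, differentiability at almost every $\theta$ is not enough, because the optimal $\theta$ may be exceptional. We therefore ask whether the objective of a typical ILO problem is differentiable at \emph{every} parameter.

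For deterministic bilevel programs the answer is negative, since the jumps found by Mirrlees \cite{M} survive perturbation. Their generic structure and generic partial calmness are studied in \cite{JS,KYYZ} for a one-dimensional upper-level variable, and a generic piecewise structure for semialgebraic data is obtained in \cite{BLPV}. Jiang et al.\ \cite{JHHZ} show that standard lower-level regularity at every upper-level point is not a prevalent property. In the stochastic case, differentiability and second-order expansions are available under linear structure and density assumptions on the lower-level data \cite{BC,ZVS}. One can also force smoothness by adding independent noise to each prediction \cite{Ber}, which makes the decision rule random.

We assume no structure on the lower level, and the decision rule remains deterministic. We write
\[
f_\theta(x)=q(x)+g(\theta,x),
\]
and let the untrained part $q$ be a generic element of $C^r$, $r\ge2$. Throughout, $X$ has a bounded density and $F$ is bounded and Borel. Our contributions are the following.

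\begin{itemize}
\item[(a)] For almost every $q\in C^r$, the function $\theta\mapsto J(f_\theta)$ is of class $C^s$ for all $s<d/r$, simultaneously for all smooth models $g$ (Corollary \ref{cor:param}). The exponent depends neither on $k$ nor on the number of parameters. For $r=2$, three continuous features give a continuous gradient and five give a continuous Hessian. This follows from a nonparametric result: on a Banach space of trainable parts with entropy exponent $a<d/r$, the objective is generically $C^s$ for all $s<(d/r-a)/\max\{1,a\}$ (Theorem \ref{thm:main}).

\item[(b)] The exponent is optimal for every $a\le1$, already for a linear lower-level program in two variables (Theorem \ref{thm:sharp}). If $d\le r$, there is a problem with a polynomial model whose objective is nondifferentiable at its unique minimizer for an open set of $q$. Hence $d>r$ is exactly the condition for generic differentiability of all problems with smooth models.

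\item[(c)] For $d>r$ and almost every $q$, we obtain a first-order necessary condition at every local solution, with no constraint qualification or calmness (Theorem \ref{thm:first}). For costs affine in the prediction, with a matching linear loss, the multiplier is a finite measure and is the limit of the multipliers of value function penalties (Theorem \ref{thm:measure}). Stationary points of a smoothed sample average approximation are consistent (Corollary \ref{cor:saa}).
\end{itemize}

These results make no claim about a prescribed $q$, such as $q=0$. Their conclusions hold with probability one after an explicit Gaussian field of arbitrarily small amplitude is drawn once and added to $q$. We do not know the optimal exponent for $a>1$.

The closest work in method is on regularization by noise. Davie \cite{D} and Catellier and Gubinelli \cite{CG} show that averaging along a rough random path improves regularity. Galeati and Gubinelli \cite{GG} formulate this through prevalence: almost every path with H\"older exponent $r<1$ gains nearly $1/(2r)$ derivatives. We borrow this point of view. The square-root cancellation behind those results would give $d/(2r)$ in our setting. The main new step, Proposition \ref{prop:key}, doubles this exponent for $r\ge2$. It does so by applying the conditional moment method for local times (see Pitt \cite{P}) to the square function.

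Section \ref{sec:prelim} collects the preliminaries. Section \ref{sec:main} proves generic smoothness and Section \ref{sec:sharp} proves sharpness. Section \ref{sec:opt} derives the optimality conditions, which Section \ref{sec:app} applies to specific models.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\mathcal N_\Theta$ for the normal cone of a convex set $\Theta$. The space $C^r=C^r(\X;\R^k)$ is the usual one for integer $r$ and the H\"older space otherwise. A function on a Banach space is \emph{of class $C^s$} if, on every ball, its Fr\'echet derivatives of order at most $\lfloor s\rfloor$ are bounded and continuous and, for noninteger $s$, the last one is H\"older continuous with exponent $s-\lfloor s\rfloor$. On open subsets of $\R^m$ this is meant locally. The symbols $\E$ and $\|\cdot\|_p$ denote expectation and $L^p$ norm over auxiliary random variables, not over the data. Positive constants $c,C$ may change from line to line.

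\section{Prevalence and Metric Entropy}\label{sec:prelim}

\subsection{Basic notions}

\begin{definition}[Prevalence \cite{HSY}]
A property holds for \emph{almost every} $q\in C^r$ if it holds on a Borel set $\mathcal G$ for which there is a random element $Q$ of $C^r$ with tight law such that, for every $q_0\in C^r$, we have $q_0+Q\in\mathcal G$ almost surely.
\end{definition}

Such sets are dense and are stable under countable intersections. In finite dimensions the notion coincides with full Lebesgue measure.

\begin{definition}[Model space]
A \emph{model space} is a Banach space $B$ of bounded Borel maps $g:\X\to\R^k$ with $\|g\|_\infty\le C\|g\|_B$. Let $B_M$ be its closed ball of radius $M$, and let $\mathsf N(\varepsilon)$ be the least size of an $\varepsilon$-net of $B_1$ in the supremum norm. We say that $B$ has \emph{entropy exponent at most $a\ge0$} if $\log\mathsf N(\varepsilon)=O(\varepsilon^{-a'})$ as $\varepsilon\downarrow0$ for every $a'>a$.
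\end{definition}

Finite-dimensional spaces have exponent $0$, and $C^R$ has exponent at most $d/R$ by the theorem of Kolmogorov and Tikhomirov \cite{KT}. Adding a finite-dimensional space to $B$ preserves the bound on the exponent.

\subsection{A Gaussian field}

Fix a smooth function $\eta\ge0$ on $\R^d$, supported in $\{|y|<1/2\}$, with $\int\eta^2=1$. Let $W:\R^d\to\R^k$ have independent coordinates, each the convolution of $\eta$ with white noise. It is a stationary Gaussian field with smooth paths. With independent copies $W_1,W_2,\dots$ of $W$, put
\begin{equation}\label{eq:Q}
Q(x):=\sum_{j\ge1}\sigma_jW_j(2^jx),\qquad \sigma_j:=j^{-2}2^{-jr}.
\end{equation}
All prevalence statements below use this $Q$. Any positive multiple of it works equally well, with different constants.

\begin{lemma}\label{lem:field}
\begin{itemize}
\item[(i)] Each $W(y)$ is standard normal. The restrictions of $W$ to sets at mutual distance at least $1$ are independent.
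\item[(ii)] If $|y-y'|\le\sqrt d$, the conditional law of $W(y')$ given $W(y)$ is Gaussian with covariance $\tau^2I$, where $\tau\ge c|y-y'|$.
\item[(iii)] The series \eqref{eq:Q} converges almost surely in $C^r$, and its law is tight.
\end{itemize}
\end{lemma}

\pf Each coordinate has covariance $\Gamma(y)=\int\eta(u)\eta(u+y)\,du\in[0,1]$, which vanishes for $|y|\ge1$. This gives (i). For $|y|\le\sqrt d$, Plancherel's identity gives
\[
1-\Gamma(y)^2\ge1-\Gamma(y)=c\int\big(1-\cos(y^\top\omega)\big)|\hat\eta(\omega)|^2d\omega\ge c|y|^2,
\]
where the last step restricts the integral to a small ball about $0$ on which $\hat\eta\ne0$. This gives (ii).

For (iii), $\|W(2^j\cdot)\|_{C^r}$ is at most $C2^{jr}$ times the maximum of the $C^{\lceil r\rceil}$ norms of $W$ on $2^{jd}$ unit cubes. These norms are identically distributed and have Gaussian tails by Fernique's theorem, so their maximum has mean $O(\sqrt j)$. The $j$th term of \eqref{eq:Q} thus has expected norm $O(j^{-3/2})$. The sum lies in the closure of $C^\infty$ in $C^r$, which is separable, so its law is tight. \epf

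\section{Generic Smoothness of the Upper-level Objective}\label{sec:main}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{as:basic}
The context $X$ has a bounded density $\rho$ on $\X=[0,1]^d$, the function $F:\X\times\R^k\to\R$ is bounded and Borel, and $r\ge2$.
\end{assumption}

By the measurable maximum theorem, the function in \eqref{eq:F} qualifies if $\Z$ is compact, $\fC$ is continuous, and $L$ is bounded and continuous. So does its pessimistic counterpart. The feasible set may also depend on $(x,w)$, as long as $F$ remains bounded and Borel.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:basic} hold, let $B$ be a model space with entropy exponent at most $a<d/r$, and put
\[
s^*:=\frac{d/r-a}{\max\{1,a\}} .
\]
Fix a Borel set $A\subset\X\times\R^k$ of Lebesgue measure zero. For almost every $q\in C^r$ the following assertions hold.
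\begin{itemize}
\item[(i)] The function $g\mapsto J(q+g)$ is of class $C^s$ on $B$ for every $0<s<s^*$. On each ball of $B$ it is also continuous in the supremum norm.
\item[(ii)] $P\big((X,q(X)+g(X))\in A\big)=0$ for every $g\in B$.
\end{itemize}
\end{theorem}

If the lower-level solution is unique for Lebesgue almost every $(x,w)$, part (ii) shows that the optimistic and pessimistic objectives generically agree on all of $B$.

A \emph{smooth model} is a $C^\infty$ map $g:\mathcal O\times\X\to\R^k$, where $\mathcal O\subset\R^m$ is open and $m$ is arbitrary.

\begin{corollary}\label{cor:param}
Under Assumption \ref{as:basic}, almost every $q\in C^r$ has the following property. For every smooth model $g$ and every $0<s<d/r$, the function $\theta\mapsto J(q+g(\theta,\cdot))$ is of class $C^s$ on $\mathcal O$.
\end{corollary}

\pf Apply Theorem \ref{thm:main} to $B=C^R$ for all integers $R>\max\{r,d\}$. The map $\theta\mapsto g(\theta,\cdot)$ is smooth into each $C^R$, and $s^*=d/r-d/R$ tends to $d/r$. \epf

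An arbitrary dependence on $\theta$ can be treated as well. Let $v(\theta,x)$ be any bounded Borel second-stage value function on $\R^m\times\X$. Taking $F(x,w)=v(w,x)$ and letting $B$ consist of the constant maps, we see that $\theta\mapsto\EP[v(\theta+q(X),X)]$ is $C^s$ for all $s<d/r$ and almost every $q$.

\subsection{Averages of oscillating integrands}

Let $\xi$ be standard normal in $\R^k$. We call a Borel function $H:\X\times\R^k\to\R$ \emph{$(\lambda,N)$-oscillating} if
\begin{equation}\label{eq:osc}
|\E H(x,u+\sigma\xi)|\le(1+\lambda\sigma)^{-N}\quad\text{for all }x\in\X,\ u\in\R^k,\ \sigma\ge0 .
\end{equation}
Taking $\sigma=0$ gives $|H|\le1$. No regularity in $x$ is required.

\begin{proposition}\label{prop:key}
Let $r\ge2$ and $0<\beta<d/r$. There are $N$ and $C$ such that, for all $\lambda\ge2$, all $(\lambda,N)$-oscillating $H$ and all $p\ge1$,
\[
\Big\|\int_\X H(x,Q(x))\,dx\Big\|_p\le Cp\,\lambda^{-\beta}.
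\]
\end{proposition}

\pf Let $j_*\ge1$ be the least integer for which $h:=2^{-j_*}$ satisfies $h^d\le\lambda^{-\beta}$. With $\delta:=(1-\beta r/d)/2>0$ we have
\begin{equation}\label{eq:scale}
j_*\le C\log\lambda,\qquad \lambda\sigma_{j_*}\ge c\,j_*^{-2}\lambda^{2\delta}\ge c\lambda^{\delta}.
\end{equation}
Fix $N>\max\{d,\beta/\delta\}$. Divide $\X$ into dyadic cubes $D$ of side $h$ and put
\[
T_D:=\int_DH(x,Q(x))\,dx,\qquad T:=\sum_DT_D,\qquad S:=\sum_DT_D^2 .
\]

\emph{Step 1: reduction to the square function.} Let $\mathcal F$ be generated by the fields $W_j$ with $j\ne j_*$. By \eqref{eq:osc} and \eqref{eq:scale},
\[
|\E[T\mid\mathcal F]|\le(\lambda\sigma_{j_*})^{-N}\le C\lambda^{-\beta}.
\]
Split the cubes into $2^d$ classes according to the parities of their coordinates in the grid. Distinct cubes in a class are at distance at least $h$. By Lemma \ref{lem:field}(i), the corresponding $T_D$ are independent given $\mathcal F$. Let $\epsilon_D$ be independent random signs and let $n\ge1$ be an integer. For a sum over one class, conditional symmetrization and Khintchine's inequality give
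\[
\Big\|\sum_D\big(T_D-\E[T_D\mid\mathcal F]\big)\Big\|_{2n}\le2\Big\|\sum_D\epsilon_DT_D\Big\|_{2n}\le2\sqrt{2n}\,\|S\|_n^{1/2}.
\]
Adding the classes, we obtain
\begin{equation}\label{eq:square}
\|T\|_{2n}\le C\lambda^{-\beta}+C\sqrt n\,\|S\|_n^{1/2}.
\end{equation}

\emph{Step 2: one cube, given distant cubes.} Let $U\subset\X$ and $1\le j\le j_*$ satisfy $\dist(D,U)\ge2^{-j}$. Let $\mathcal F'$ be generated by all $W_i$ with $i\ne j$ and by the values $W_j(2^jx)$, $x\in U$. Then $Q|_U$ is $\mathcal F'$-measurable, while $W_j(2^j\cdot)|_D$ is independent of $\mathcal F'$.

For $x,x'\in D$ we have $2^j|x-x'|\le\sqrt d$. By Lemma \ref{lem:field}(ii), given $\mathcal F'$ and $W_j(2^jx)$, the vector $Q(x')$ is Gaussian with covariance $\sigma^2I$, where $\sigma\ge c\sigma_j2^j|x-x'|$. Under this conditioning $H(x,Q(x))$ is fixed and has modulus at most $1$. Hence \eqref{eq:osc} and $N>d$ give
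\begin{equation}\label{eq:onecube}
\E[T_D^2\mid\mathcal F']\le\int_D\int_D\big(1+c\lambda\sigma_j2^j|x-x'|\big)^{-N}dx'\,dx\le Ch^d(\lambda\sigma_j2^j)^{-d}.
\end{equation}

\emph{Step 3: moments of the square function.} Fix cubes $D_1,\dots,D_{n-1}$, not necessarily distinct, with union $U$, and put $\Pi:=\prod_{i<n}T_{D_i}^2$. For a cube $D$, let $j(D)$ be the least $j\ge1$ with $2^{-j}\le\dist(D,U)$. We set $j(D)=1$ if $U$ is empty and $j(D)=\infty$ if the distance is zero.

For $1\le j\le j_*$, at most $Cn(2^{-j}/h)^d$ cubes have $j(D)=j$. Indeed, for $j\ge2$ these cubes lie within distance $2^{1-j}$ of $U$, and for $j=1$ we may count all $h^{-d}$ cubes. At most $Cn$ cubes have $j(D)>j_*$, and for these we use $T_D^2\le h^{2d}$. Since $\Pi\ge0$ is a function of $Q|_U$, \eqref{eq:onecube} yields
\[
\E[\Pi S]\le Cn\Big(h^{2d}+\sum_{j=1}^{j_*}(\lambda\sigma_j4^j)^{-d}\Big)\E\Pi .
\]
Because $r\ge2$, the sequence $\sigma_j4^j=j^{-2}2^{-j(r-2)}$ is nonincreasing. The sum is therefore at most $j_*h^{2d}(\lambda\sigma_{j_*})^{-d}$, which is at most $Ch^{2d}$ by \eqref{eq:scale}. Summing over $D_1,\dots,D_{n-1}$ gives $\E S^n\le Cnh^{2d}\,\E S^{n-1}$, with $C$ independent of $n$. Thus $\|S\|_n\le Cnh^{2d}$, and \eqref{eq:square} gives $\|T\|_{2n}\le Cn\lambda^{-\beta}$. Taking $n=\lceil p\rceil$ completes the proof. \epf

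\subsection{Uniform estimates over the model space}

We decompose $F$ by frequency in the prediction variable. Fix a real Schwartz function $\varphi$ on $\R^k$ whose Fourier transform equals $1$ near the origin. Write $\varphi_\lambda(w)=\lambda^k\varphi(\lambda w)$ and $\psi=\varphi-\varphi_{1/2}$, and define $\psi_\lambda$ likewise. With convolution in $w$, put
\[
F_0:=F*\varphi,\qquad F_j:=F*\psi_{2^j}\ \ (j\ge1),\qquad J_j(f):=\EP[F_j(X,f(X))].
\]
Then $\sum_{j\le n}F_j=F*\varphi_{2^n}$. Each $F_j$ has bounded $w$-derivatives of all orders, so $g\mapsto J_j(q+g)$ is smooth on $B$.

\begin{lemma}\label{lem:chain}
In the setting of Theorem \ref{thm:main}, let $0<\gamma<s^*$, $M\ge1$, and let $n\ge0$ be an integer. There is $C$, independent of $F$, $j\ge0$ and $q_0\in C^r$, such that
\[
\E\sup_{g\in B_M}\|D^nJ_j(q_0+Q+g)\|\le C\|F\|_\infty2^{j(n-\gamma)},
\]
where the norm is that of $n$-linear forms on $B$.
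\end{lemma}

\pf Assume $\|F\|_\infty\le1$. The case $j=0$ is immediate, so let $j\ge1$ and $\lambda=2^j$. Choose $a<a'<\beta<d/r$ such that $\gamma':=(\beta-a')/\max\{1,a'\}>\gamma$. Take $N$ from Proposition \ref{prop:key}; we may assume that it is an even integer.

Let $G_\sigma$ be the law of $\sigma\xi$. Since $\hat\psi$ vanishes near the origin, $\psi=\Delta^{N/2}\tilde\psi$ for a Schwartz function $\tilde\psi$. Moving the Laplacians onto the Gaussian when $\sigma\ge1$ gives $\|\partial^\alpha\psi*G_\sigma\|_{L^1}\le C_\alpha(1+\sigma)^{-N}$. By scaling,
\begin{equation}\label{eq:LP}
|\partial_w^\alpha(F_j*G_\sigma)|\le C_\alpha\lambda^{|\alpha|}(1+\lambda\sigma)^{-N}\quad\text{for all }\sigma\ge0 .
\end{equation}
For $\tau=(g_0,\dots,g_n)\in\mathcal T:=B_M\times B_1^n$ define
\[
H_\tau(x,u):=\lambda^{-n}\rho(x)\,D_w^nF_j\big(x,q_0(x)+g_0(x)+u\big)[g_1(x),\dots,g_n(x)]
\]
and $Z_\tau:=\int_\X H_\tau(x,Q(x))\,dx$. The supremum in the lemma equals $\lambda^n\sup_\tau|Z_\tau|$. Equip $\mathcal T$ with the metric $\mathsf d(\tau,\tau'):=\lambda\sum_{l=0}^n\|g_l-g_l'\|_\infty$.

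By \eqref{eq:LP} for $|\alpha|=n,n+1$ and the mean value theorem, both $H_\tau/C$ and $(H_\tau-H_{\tau'})/(C\mathsf d(\tau,\tau'))$ are $(\lambda,N)$-oscillating. Hence $|Z_\tau-Z_{\tau'}|\le C\mathsf d(\tau,\tau')$ for every realization, and Proposition \ref{prop:key} gives
\[
\|Z_\tau\|_p\le Cp\lambda^{-\beta},\qquad\|Z_\tau-Z_{\tau'}\|_p\le Cp\lambda^{-\beta}\mathsf d(\tau,\tau').
\]

We now use the standard chaining argument \cite{VW}. If $K$ random variables have $L^p$ norms at most $bp$ for all $p\ge1$, then the choice $p=1+\log K$ bounds their expected maximum modulus by $eb(1+\log K)$. For $i\ge0$, take a $2^{-i}$-net of $(\mathcal T,\mathsf d)$ whose cardinality has logarithm at most $C(\lambda2^i)^{a'}$, and let $\tau_i$ be a point of it nearest to $\tau$. Write
\[
Z_\tau=Z_{\tau_0}+\sum_{i=1}^I(Z_{\tau_i}-Z_{\tau_{i-1}})+(Z_\tau-Z_{\tau_I}).
\]
Applying the maximal bound at each level and the pathwise bound to the last term, we get
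\[
\E\sup_\tau|Z_\tau|\le C\lambda^{a'-\beta}\sum_{i=0}^I2^{i(a'-1)}+C2^{-I}.
\]
Take $I=\lceil\gamma'j\rceil$. Both for $a'\le1$ and for $a'>1$, the right-hand side is at most $C(I+1)\lambda^{-\gamma'}\le C\lambda^{-\gamma}$. \epf

\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:chain} makes $\sum_jJ_j$ smooth. Since $F$ is only Borel, we must also show that this series equals $J$ at every point of $q+B$. Fix $q_0\in C^r$.

\emph{Step 1: convergence of the series.} For $0<s<\gamma<s^*$ and $M\ge1$, put
\[
\Sigma_{s,M}(q):=\sum_{j\ge0}\|J_j(q+\cdot)\|_{C^s(B_M)} .
\]
Treating increments of size below and above $2^{-j}$ separately gives
\[
\|J_j(q+\cdot)\|_{C^s(B_M)}\le C\sum_{n=0}^{\lfloor s\rfloor+1}2^{j(s-n)}\sup_{g\in B_M}\|D^nJ_j(q+g)\| .
\]
By Lemma \ref{lem:chain}, $\E\Sigma_{s,M}(q_0+Q)\le C\sum_j2^{j(s-\gamma)}<\infty$.

\emph{Step 2: a fixed predictor.} Let $A_F$ be the set of $(x,w)$ at which $F*\varphi_{2^n}$ does not converge to $F$. It is Borel, and it is null by Lebesgue's differentiation theorem. By bounded convergence,
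\begin{equation}\label{eq:series}
J(f)=\sum_jJ_j(f)\quad\text{whenever}\quad P\big((X,f(X))\in A_F\big)=0 .
\end{equation}
Each $Q(x)$ has a density. By Fubini's theorem, for each fixed $g$ the condition in \eqref{eq:series} holds almost surely at $f=q_0+Q+g$.

\emph{Step 3: all predictors avoid a null set.} Let $O\subset\X\times\R^k$ be relatively open, and let $J^O$ and $J_j^O$ be the functionals associated with the integrand $\mathbf 1_O$. Apply Steps 1 and 2 to this integrand, with $q=q_0+Q$. Almost surely, $\sum_jJ_j^O(q+\cdot)$ converges uniformly on $B_M$, so it is continuous there in the supremum norm. Almost surely it also equals $J^O(q+\cdot)$ on a countable subset of $B_M$ that is dense in that norm. By Fatou's lemma, $J^O$ is lower semicontinuous in the supremum norm. It follows that $J^O(q+g)\le\sum_jJ_j^O(q+g)$ for all $g\in B_M$.

Since $\rho$, $\varphi$ and $\psi$ are bounded, $|J_j^O|\le C2^{jk}\operatorname{vol}(O)$. Together with Lemma \ref{lem:chain}, this gives
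\[
\E\sup_{g\in B_M}J^O(q_0+Q+g)\le C\sum_{j\ge0}\min\big\{2^{jk}\operatorname{vol}(O),\,2^{-j\gamma}\big\}.
\]
The right-hand side tends to zero with $\operatorname{vol}(O)$. Choose open sets $O_i\supset A\cup A_F$ with $\operatorname{vol}(O_i)\to0$, and put $U_M(q):=\inf_i\sup_{g\in B_M}J^{O_i}(q+g)$. Then $U_M(q_0+Q)=0$ almost surely.

\emph{Step 4: conclusion.} Let $\mathcal G$ be the set of $q\in C^r$ such that $\Sigma_{s,M}(q)<\infty$ and $U_M(q)=0$ for all integers $M\ge1$ and all rational $s\in(0,s^*)$. These quantities are countable sums or infima of lower semicontinuous functions of $q$, so $\mathcal G$ is Borel. It does not depend on $q_0$, and $q_0+Q\in\mathcal G$ almost surely. For $q\in\mathcal G$, the equalities $U_M(q)=0$ give (ii) and show that \eqref{eq:series} applies on all of $q+B$. The series converges in $C^s(B_M)$, and its terms are continuous in the supremum norm. This gives (i). \epf

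\section{Sharpness of the Exponent}\label{sec:sharp}

The obstruction to further smoothness is that training can cancel the Taylor polynomials of $q$ on a set of dimension $ar$.

\begin{theorem}\label{thm:sharp}
Let $r\ge2$, $0\le a<d/r$ and $b:=d/r-a$. Let $k=1$ and let $X$ be uniform on $\X$. There are a linear lower-level program on $\Z=[0,1]^2$, a linear loss, and a model space $B$ that contains the constants and has entropy exponent at most $a$, such that the following holds for every $q$ in a neighborhood of $0$ in $C^r$.
\begin{itemize}
\item[(i)] The function $J(q+\cdot)$ has a global minimizer $g^*\in B$ with
\[
c|t|^b\le J(q+g^*+t)-J(q+g^*)\le C|t|^b\quad\text{for }|t|\le1 .
\]
It is not of class $C^s$ near $g^*$ for any $s>b$. If $b\le1$, it is not differentiable at $g^*$.
\item[(ii)] If $a=0$, then $B$ is the space of polynomials of degree less than $r$, and $g^*$ is the unique global minimizer.
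\end{itemize}
\end{theorem}

For $a\le1$ we have $b=s^*$. Since prevalent sets are dense, the exponent in Theorem \ref{thm:main} cannot be increased in this range, nor can that in Corollary \ref{cor:param}.

\medskip
\pf \emph{The model space.} If $a=0$, let $E=\{0\}$. Otherwise let $E$ be the $d$-fold product of the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end intervals of relative length $2^{-d/(ar)}<1/2$. Counting the cubes at each stage shows that $E$ has $2^{-i}$-nets $E_i\subset E$ with at most $C2^{iar}$ points, $i\ge0$. It also shows that $\chi(x):=\dist(x,E)^r$ satisfies
\begin{equation}\label{eq:vol}
ct^b\le\operatorname{vol}\{x\in\X:\chi(x)<t\}\le Ct^b\quad\text{for }0<t\le2 .
\end{equation}
Let $\pi_i(x)$ be a nearest point of $E_i$, with ties broken in a fixed order. Let $i(x)$ be the least $i\ge0$ with $2^{-i}\le\dist(x,E)$. For $x\in E$ put $i(x)=\infty$ and $\pi_\infty(x)=x$. Then $|x-\pi_{i(x)}(x)|\le2\dist(x,E)$.

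Let $(\mathsf Tq)(x)$ be the value at $x$ of the Taylor polynomial of $q$ of degree $\lceil r\rceil-1$ based at $\pi_{i(x)}(x)$. The linear operator $\mathsf T$ fixes constants and satisfies
\begin{equation}\label{eq:taylor}
|q(x)-\mathsf Tq(x)|\le C\|q\|_{C^r}\,\chi(x).
\end{equation}
Let $B:=\mathsf T(C^r)$ with the quotient norm. It is a model space.

To bound its entropy, define $\mathsf T_I$ by using $\min\{i(x),I\}$ in place of $i(x)$. These operators are uniformly bounded from $C^r$ to the supremum norm, and $\mathsf T_I$ has rank at most $C(I+1)2^{Iar}$. If $i(x)>I$, both base points lie within $2^{1-I}$ of $x$, so $\|\mathsf Tq-\mathsf T_Iq\|_\infty\le C2^{-Ir}\|q\|_{C^r}$. Covering a ball in the range of $\mathsf T_I$ gives $\log\mathsf N(C2^{-Ir})\le C(I+1)^22^{Iar}$. Hence $B$ has entropy exponent at most $a$.

\emph{Part (i).} With a constant $K>0$ chosen below, take
\[
\fC(z,x,w)=z_1(\chi(x)-w)+z_2(\chi(x)+w),\qquad L=z_1+Kz_2 .
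\]
Then $F(x,w)=\mathbf 1\{w>\chi(x)\}+K\,\mathbf 1\{w<-\chi(x)\}$. Put $g^*=-\mathsf Tq$. For small $\|q\|_{C^r}$, \eqref{eq:taylor} gives $|q+g^*|\le\chi/2$. Thus $J(q+g^*)=0$, and $g^*$ is a global minimizer.

Let $u(t):=J(q+g^*+t)$ and $0<t\le1$. The inequality $q+g^*+t>\chi$ holds if $\chi<2t/3$, and only if $\chi<2t$. The inequality $q+g^*+t<-\chi$ never holds. The case of $-t$ is symmetric. By \eqref{eq:vol}, there are $c_1,c_2>0$, independent of $q$ and $K$, such that
\[
c_1t^b\le u(t)\le c_2t^b,\qquad Kc_1t^b\le u(-t)\le Kc_2t^b .
\]
This gives the two-sided estimate, and nondifferentiability when $b\le1$. Choose $K=2c_2/c_1$, so that $u(-t)\ge2u(t)$. If $u$ were $C^s$ near $0$ for some $s>b$, its Taylor expansion would begin with a nonzero term of degree $b$. Then $|u(-t)/u(t)|\to1$, a contradiction.

\emph{Part (ii).} For $a=0$, $\mathsf Tq$ is the Taylor polynomial at $0$, which identifies $B$. If $g\ne g^*$, the lowest homogeneous part of $g-g^*$ has degree less than $r$ and is nonzero on an open cone in the positive orthant. Hence $|g-g^*|>3|x|^r/2$ on a set of positive measure. On that set $|q+g|>\chi$, so $J(q+g)>0$. \epf

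\section{First-order Necessary Optimality Conditions}\label{sec:opt}

In this section $d>r$, and we fix an integer $R>d$ with $d/r-d/R>1$. Given a smooth model $g$, we take $f_\theta=q+g(\theta,\cdot)$, a closed convex set $\Theta\subset\mathcal O$, and a continuously differentiable $\Omega$. Local optimality refers to the minimization of $V$ over $\Theta$.

\subsection{General lower-level problems}

Fix a smooth probability density $\kappa$ supported in the unit ball of $\R^k$. Put $F^\varepsilon(x,w):=\int F(x,w+\varepsilon y)\kappa(y)\,dy$, and let $J^\varepsilon$ be the corresponding functional. The gradient
\[
\nabla_wF^\varepsilon(x,w)=-\varepsilon^{-1}\int F(x,w+\varepsilon y)\nabla\kappa(y)\,dy
\]
involves only losses of lower-level solutions, as in \cite{Ber}. The next result shows that, generically, the smoothing can be removed at every parameter.

\begin{theorem}\label{thm:first}
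Let Assumption \ref{as:basic} hold and $d>r$. For almost every $q\in C^r$ and every smooth model $g$, the objective $V$ is continuously differentiable, and
\begin{equation}\label{eq:grad}
\nabla V(\theta)=\nabla\Omega(\theta)+\lim_{\varepsilon\downarrow0}\EP\big[\nabla_\theta g(\theta,X)^\top\nabla_wF^\varepsilon(X,f_\theta(X))\big]
\end{equation}
locally uniformly on $\mathcal O$. Every local optimal solution satisfies $0\in\nabla V(\theta)+\mathcal N_\Theta(\theta)$.
\end{theorem}

\pf By Theorem \ref{thm:main} with $B=C^R$, the derivative $DJ$ is bounded and uniformly continuous on each set $q+B_M$. Since $B$ contains the constants and $J^\varepsilon(f)=\int J(f+\varepsilon y)\kappa(y)\,dy$, we have
\begin{equation}\label{eq:moll}
DJ^\varepsilon(f)=\int DJ(f+\varepsilon y)\kappa(y)\,dy\longrightarrow DJ(f)
\end{equation}
in the dual norm, uniformly for $f\in q+B_M$. The chain rule gives \eqref{eq:grad}. The last assertion is Fermat's rule on a convex set. \epf

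Let $\zeta(x,w)$ be a Borel selection attaining the minimum in \eqref{eq:F}. For independent samples $(X_i,Y_i)$ from $P$, define
\[
V_n(\theta):=\Omega(\theta)+\frac1n\sum_{i=1}^n\int L\big(\zeta(X_i,f_\theta(X_i)+\varepsilon_ny),X_i,Y_i\big)\kappa(y)\,dy .
\]

\begin{corollary}\label{cor:saa}
In the setting of Theorem \ref{thm:first}, let $L$ be bounded and Borel and let $\Theta$ be compact. Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n^2/\log n\to\infty$. Then, with probability one, $\nabla V_n\to\nabla V$ uniformly on $\Theta$, and every cluster point of stationary points of $V_n$ on $\Theta$ is stationary for $V$ on $\Theta$.
\end{corollary}

\pf Each summand has mean $J^{\varepsilon_n}(f_\theta)$. Its gradient is bounded by $C/\varepsilon_n$ and its Hessian by $C/\varepsilon_n^2$. By Hoeffding's inequality, the probability that $\nabla V_n$ deviates from its mean by more than $\delta$ somewhere on an $n^{-2}$-net of $\Theta$ is at most $Cn^{2m}\exp(-cn\varepsilon_n^2\delta^2)$. This is summable, and the discretization error is $O(n^{-2}\varepsilon_n^{-2})=o(1)$. The Borel--Cantelli lemma and \eqref{eq:grad} give uniform convergence. The last claim follows because $\mathcal N_\Theta$ has a closed graph. \epf

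\subsection{A multiplier rule without partial calmness}

\begin{assumption}\label{as:affine}
The set $\Z$ is compact, and
\[
\fC(z,x,w)=c_0(z,x)+w^\top\Phi(z),\qquad\ell(z,x)=\bar w(x)^\top\Phi(z),
\]
where $c_0$ and $\Phi:\Z\to\R^k$ are continuous and $\bar w$ is bounded and Borel.
\end{assumption}

No convexity is assumed. Up to a term that does not depend on $z$, this includes the SPO loss \cite{EG}. It also includes any continuous cost with finitely many scenarios and $L=c$: take $c_0=0$ and $\Phi_i(z)=c(z,y_i)$, and let $\bar w(x)$ be the true conditional probabilities.

Let $\fC^*(x,w):=\min_{z\in\Z}\fC(z,x,w)$. For a predictor $f$ and a penalty parameter $\mu\ge1$, let $z(x)$ be a measurable lower-level solution at $w=f(x)$, and choose measurably
\[
z_\mu(x)\in\arg\min_{z\in\Z}\big\{\ell(z,x)+\mu\big(\fC(z,x,f(x))-\fC^*(x,f(x))\big)\big\}.
\]
This is the value function penalty of \cite{YZ}. Partial calmness asks that such a penalty be locally exact for a finite $\mu$. We instead let $\mu\to\infty$ in the $\R^k$-valued measures
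\[
\nu_{f,\mu}(dx):=\mu\big(\Phi(z_\mu(x))-\Phi(z(x))\big)\rho(x)\,dx .
\]
Difference quotients of this form appear in direct loss minimization over finite sets \cite{MHK} and in perturbation gradient losses \cite{HG}.

\begin{theorem}\label{thm:measure}
Let Assumptions \ref{as:basic} and \ref{as:affine} hold and $d>r$. For almost every $q\in C^r$ the following assertions hold.
\begin{itemize}
\item[(i)] For every $f\in q+C^R$, the measures $\nu_{f,\mu}$ are bounded in total variation. As $\mu\to\infty$ they converge weakly$^*$ to a finite measure $\nu_f$, and $DJ(f)h=\int h^\top d\nu_f$ for all $h\in C^R$.
\item[(ii)] For every smooth model $g$, every local optimal solution $\theta$ satisfies
\begin{equation}\label{eq:rule}
0\in\nabla\Omega(\theta)+\int_\X\nabla_\theta g(\theta,x)^\top\nu_{f_\theta}(dx)+\mathcal N_\Theta(\theta).
\end{equation}
\end{itemize}
\end{theorem}

\pf The function $\fC^*(x,\cdot)$ is concave and Lipschitz, uniformly in $x$. The set $A$ of $(x,w)$ at which it is not differentiable is Borel and null. Off $A$, we have $\nabla_w\fC^*(x,w)=\Phi(z)$ for every lower-level solution $z$, because $\Phi(z)$ is a supergradient. Let $F^{(i)}:=\partial_{w_i}\fC^*$ off $A$ and $F^{(i)}:=0$ on $A$, with functionals $J^{(i)}$. Choose $q$ for which Theorem \ref{thm:main} holds with this $A$, the space $B=C^R+\operatorname{span}\{\bar w\}$, and each of $F,F^{(1)},\dots,F^{(k)}$.

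\emph{Part (i).} Put $\Psi(f):=\EP[\fC^*(X,f(X))]$. By Theorem \ref{thm:main}(ii) and bounded convergence, at every $f\in q+B$ the derivative of $\Psi$ in a direction $h\in B$ is $\EP[h(X)^\top\Phi(z(X))]$. In the direction $\bar w$ it equals $J(f)$. Therefore
\[
\mu\big(\Psi(f+\bar w/\mu)-\Psi(f)\big)=\int_0^1J(f+t\bar w/\mu)\,dt .
\]
The decision $z_\mu(x)$ solves the lower-level problem at $w=f(x)+\bar w(x)/\mu$. Differentiating the last identity in the direction $h$ thus gives
\begin{equation}\label{eq:limit}
\int h^\top d\nu_{f,\mu}=\int_0^1DJ(f+t\bar w/\mu)h\,dt\longrightarrow DJ(f)h .
\end{equation}

To bound the total variation, let $\fC^{*,\varepsilon}$ be the smoothing of $\fC^*$ by $\kappa$, with $\varepsilon\le1$. It is concave in $w$, so the operator norm of its Hessian is at most $-\Delta_w\fC^{*,\varepsilon}$. Suppressing the argument $X$, and writing $e_i$ for the constant coordinate directions, we obtain
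\begin{align*}
\mu\,\EP\big|\nabla_w\fC^{*,\varepsilon}(f+\bar w/\mu)-\nabla_w\fC^{*,\varepsilon}(f)\big|
&\le\|\bar w\|_\infty\int_0^1\EP\big[-\Delta_w\fC^{*,\varepsilon}(f+t\bar w/\mu)\big]dt\\
&=-\|\bar w\|_\infty\sum_{i=1}^k\int_0^1DJ^{(i),\varepsilon}(f+t\bar w/\mu)e_i\,dt .
\end{align*}
By the identity in \eqref{eq:moll} for $J^{(i)}$, the last expression is bounded uniformly in $\varepsilon\le1$ and $\mu\ge1$. The superdifferential of a finite concave function is upper semicontinuous, so $\nabla_w\fC^{*,\varepsilon}\to\nabla_w\fC^*$ off $A$. Letting $\varepsilon\downarrow0$ gives
\[
\mu\,\EP|\Phi(z_\mu(X))-\Phi(z(X))|\le C .
\]
Since $C^R$ is dense in the continuous maps on $\X$, this bound and \eqref{eq:limit} prove (i).

\emph{Part (ii).} This follows from (i), the chain rule and Fermat's rule. \epf

The multipliers in \cite{TX} are functions of the context, whereas $\nu_f$ need not have a density. Suppose, for example, that $\Z$ is finite and $\Phi$ is injective. Near a context with a unique optimal decision, $z_\mu=z$ for large $\mu$. Hence $\nu_f$ is carried by the contexts with ties, and these have probability zero by Theorem \ref{thm:main}(ii).

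\section{Applications}\label{sec:app}

We take $r=2$ and $d\ge3$, and assume that $Y$ is bounded. Each statement holds for almost every $q\in C^2$. The first two examples are nonconvex variants of those in \cite{TX}.

\subsection{Portfolio selection with a cardinality constraint}

Let $\Z$ consist of the portfolios $z\ge0$ with $\mathbf 1^\top z\le1$ and at most $K$ nonzero entries. Let the loss be $-Y^\top z+\frac\lambda2z^\top\Sigma z$. Assumption \ref{as:affine} holds with $c_0=0$ and
\[
\Phi(z)=\big(-z,\tfrac12z^\top\Sigma z\big),\qquad\bar w(x)=\big(\EP[Y\mid X=x],\lambda\big).
\]
The linear prediction model is $g(\theta,x)=(\theta^\top x,\lambda)$, and $q$ perturbs both the predicted returns and the risk weight. For $\Theta=\R^{d\times d_z}$ and $\Omega=0$, condition \eqref{eq:rule} becomes
\[
\int_\X x\,\nu(dx)^\top=0,
\]
where $\nu$ consists of the first $d_z$ components of $\nu_{f_\theta}$. This is a population counterpart of the condition $\sum_nx_n\eta_n^\top=0$ obtained in \cite{TX} for the convex sample problem.

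\subsection{The newsvendor problem with batch orders and kernel regression}

Let $\Z$ be a finite set of order quantities, and add a set-up cost to the holding and backorder costs. Given data $(x_i,y_i)_{i\le n}$, let $P_{x,w}$ be the mixture of normal laws with means $y_i$, standard deviation $e^{w_0}$ and weights proportional to $e^{w_i}$. Gaussian kernel regression with bandwidth $\theta>0$ is the smooth model
\[
g_0(\theta,x)=\log\theta,\qquad g_i(\theta,x)=-\frac{|x-x_i|^2}{2\theta^2}.
\]
Although the order takes finitely many values, Theorem \ref{thm:first} shows that the expected cost is continuously differentiable in $\theta$. For $\Omega=0$, every interior locally optimal bandwidth satisfies
\[
\lim_{\varepsilon\downarrow0}\EP\Big[\Big(\theta^2\partial_{w_0}F^\varepsilon+\sum_{i=1}^n|X-x_i|^2\partial_{w_i}F^\varepsilon\Big)(X,f_\theta(X))\Big]=0 .
\]

\subsection{Nonparametric predictive models}

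Let $\mathcal H$ be the $\R^k$-valued reproducing kernel Hilbert space of a Gaussian kernel $\mathsf K$ on $\X$. It embeds continuously in $C^R$. For $\tau>0$, consider
\[
\min_{g\in\mathcal H}\ J(q+g)+\tau\|g\|_{\mathcal H}^2 .
\]
A minimizing sequence is bounded, so a subsequence converges both weakly in $\mathcal H$ and uniformly. By the continuity statement in Theorem \ref{thm:main}(i), an optimal solution exists, even when $F$ is not semicontinuous. Under Assumption \ref{as:affine}, Theorem \ref{thm:measure}(i) with $h=\mathsf K(x,\cdot)e_i$ shows that every local optimal solution satisfies
\[
g(x)=-\frac1{2\tau}\int_\X\mathsf K(x,x')\,\nu_{q+g}(dx')\quad\text{for all }x\in\X .
\]

\end{document}
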